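\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{xspace}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\mpiscan}{\textsf{MPI\_\-Scan}\xspace}
\newcommand{\mpiexscan}{\textsf{MPI\_\-Exscan}\xspace}
\newcommand{\mpireducelocal}{\textsf{MPI\_\-Reduce\_local}\xspace}
\newcommand{\senddata}{\textsf{Send}}
\newcommand{\recvdata}{\textsf{Recv}}
\newcommand{\bidirec}[2]{\textsf{Send}(#1)\parallel\textsf{Recv}(#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exclusive Prefix Sums with Optimal Numbers of One-ported
  Communication Rounds and Computation Steps (for \mpiexscan)}
\author{Claude}
\date{Autonomous unpublished manuscript}

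\begin{document}

\maketitle

\begin{abstract}
  An exclusive scan gives each of $p$ ranked processors the sum, under
  an associative operator $\oplus$, of the inputs of all lower ranked
  processors. We study it in one-ported message-passing systems, for
  algorithms that follow a fixed schedule, send one partial result per
  message, and use nothing about $\oplus$ but associativity. The known
  algorithms with $q=\ceil{\log_2 p}$ communication rounds apply
  $\oplus$ up to $2q-O(1)$ times on a processor. We give a simple
  algorithm that, for every $p\geq 2$, takes $q$ rounds and
  $\ceil{\log_2(p-1)}$ parallel computation steps, with at most $q-1$
  applications of $\oplus$ on any processor. The first two counts are
  optimal for every $p$, and the third is optimal for $q$ rounds when
  $p$ is a power of two. This settles a question of Tr\"aff. We also
  determine how far the computation can be reduced when $R$ rounds are
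  allowed and $p\leq(1-q^{-1/6})2^R$: the least possible number of
  applications on the busiest processor is
  $\frac{p}{2^{R+1}}\log_2 p\pm O(q^{5/6})$. For round-optimal
  algorithms and almost all $p$, this is between $q/4$ and $q/2$ to
  leading order. This second result is of asymptotic interest only.
\end{abstract}

\section{Introduction}

Prefix sums, or scans, are among the basic operations from which
parallel algorithms are built~\cite{Blelloch89}. Each processor $r$,
$0\leq r<p$, contributes a vector $V_r$, and vectors are combined by an
associative operator $\oplus$ that may be expensive and need not be
commutative. The result $W_r$ required at processor $r$ is one of the
following.
\begin{itemize}
\item Inclusive scan: $W_r=V_0\oplus\cdots\oplus V_r$ for $0\leq r<p$.
\item Exclusive scan: $W_r=V_0\oplus\cdots\oplus V_{r-1}$ for $0<r<p$.
\end{itemize}
MPI~\cite{MPI-4.1} offers the two operations as \mpiscan and
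\mpiexscan. Throughout, $p\geq 2$ and $q=\ceil{\log_2 p}$.

We use the fully connected, one-ported model that is customary for
small vectors. In a \emph{communication round}, each processor can send
one vector to some processor and receive one vector from a possibly
different processor. Between rounds there may be \emph{computation
steps}, in each of which every processor applies $\oplus$ at most once.
The \emph{load} of an algorithm is the largest total number of
applications of $\oplus$ by a single processor. Vectors can only be
copied and combined by $\oplus$, the schedule does not depend on the
data, and an algorithm must be correct for every associative operator.

The doubling algorithm~\cite{HillisSteele86,KoggeStone73,KruskalRudolphSnir85}
solves the inclusive problem in $q$ rounds with one application of
$\oplus$ per round. The standard ways of making it exclusive cost either
an additional round, for shifting by one processor, or a second
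application in almost every round. Tr\"aff~\cite{Traff25} reduced this
overhead with his $123$-doubling algorithm, for which he states
$R=\ceil{\log_2(p-1)+\log_2\frac43}$ rounds and $R-1$ applications. The
best results known to us are in his subsequent paper~\cite{Traff26},
which has two algorithms. The first has a parameter $q'$ and takes
$R=\ceil{\log_2(p-1)+\log_2\frac{2^{q'}}{2^{q'}-1}}$ rounds with load at
most $R+q'-2$. The second takes $q$ rounds, with a load that grows with
the number of one-bits of $p-1$. When $p=2^q$ and only $q$ rounds are
allowed, both have load $2q-O(1)$. A similar count occurs in a different
model, that of packed homomorphic encryption, where Bkakria et
al.~\cite{Bkakria26} scan $2^q$ elements with $q$ cyclic rotations and
$2q-1$ packed applications. Both~\cite{Traff25} and~\cite{Traff26} end
by asking whether $\ceil{\log_2(p-1)}$ rounds and at most as many
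applications can be achieved.

In this note we show that the overhead can be removed entirely.
Section~\ref{sec:algorithm} gives an exclusive scan with $q$ rounds,
$\ceil{\log_2(p-1)}$ computation steps and load at most $q-1$ for every
$p$. It computes the same partial results as the inclusive doubling
algorithm, but on other processors, chosen so that the shift has taken
place by the time the last round ends. The choice follows the bits of
$p-1$. These bits also steer the second algorithm of~\cite{Traff26},
which goes back to an all-reduce algorithm~\cite{BarNoyKipnisSchieber93};
there they decide whether a processor adds its own input to a message.
The lower bounds of Section~\ref{sec:lower} show that our numbers of
rounds and steps are optimal for every $p$, and that the load is optimal
for $q$ rounds when $p=2^q$. The answer to Tr\"aff's question is
therefore yes, except when $p-1$ is a power of two. In that case no
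algorithm has so few rounds.

Away from powers of two, the load can be made much smaller than the
number of rounds. In Section~\ref{sec:another} we prove that the optimal
load with $R$ rounds is
\[
  \frac{p}{2^{R+1}}\log_2 p\pm O(q^{5/6})
  \qquad\text{whenever } p\leq(1-q^{-1/6})2^R .
\]
In particular, within the number of rounds of the $123$-doubling
algorithm, load $(\frac38+o(1))\log_2 p$ suffices. That extra time can be
traded for less work is well known for prefix
circuits~\cite{HanCarlson87} and for
gossiping~\cite{CzumajGasieniecPelc98}. Here we obtain the leading
constant, for the busiest processor, and no extra round is needed: the
gap between $p$ and $2^q$ is enough for almost all $p$. To pass work
between processors we borrow the principle of the counterflow heat
exchanger, in the discrete form studied
in~\cite{MishchenkoPshenichka17,FritzRivera25}.

\section{Algorithm}
\label{sec:algorithm}

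For $0\leq i<p$ and $\ell\geq 1$, let
\[
  V(i,\ell)=\oplus_{j=\max(0,i-\ell+1)}^{i}V_j
\]
be the \emph{window} of length $\ell$ at \emph{position} $i$. Windows
are cut off at $V_0$, so $V(i,\ell)$ is the $i$th inclusive prefix sum as
soon as $\ell>i$. By associativity,
\begin{equation}
  \label{eq:window}
  V(i,\ell+\ell')=
  \begin{cases}
    V(i-\ell,\ell')\oplus V(i,\ell) & \text{if } i\geq\ell,\\
    V(i,\ell) & \text{if } i<\ell.
  \end{cases}
\end{equation}
In round $k=0,\ldots,q-1$, the inclusive doubling algorithm uses
\eqref{eq:window} with $\ell=\ell'=s_k$, where $s_k=2^k<p$. Processor
$r$ is responsible for position $r$ throughout.

Each new window is thus formed by the processor that holds its
\emph{right} operand. At the same cost, it could be formed by the
processor that holds its \emph{left} operand. If this is done for all
windows of round $k$, then the processors at positions $i<p-s_k$ advance
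to positions $i+s_k$. The other $s_k$ processors hold no left operand.
They can take over the first $s_k$ positions, whose windows only have to
be copied. Hence we may decide freely, in each round, whether or not all
positions rotate by $s_k$ modulo $p$. For an exclusive scan, processor
$r$ should end at position $r-1$, so the rotations should add up to
$p-1$. We therefore write
\[
  p-1=\sum_{k=0}^{q-1}b_k2^k,\qquad b_k\in\{0,1\},
\]
where $b_{q-1}=1$, and rotate in the rounds with $b_k=1$.

The invariant for processor $r$ before round $k$ is
\begin{equation}
  \label{eq:invariant}
  W_r=V(i,s_k),\qquad\text{where } i=\Bigl(r+\sum_{j<k}b_j2^j\Bigr)\bmod p .
\end{equation}
It holds for $k=0$ with $W_r=V_r$. All processors have the same offset
between rank and position, so position $(i\pm s_k)\bmod p$ belongs to
processor $(r\pm s_k)\bmod p$. There are two kinds of rounds.
\begin{itemize}
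\item If $b_k=0$, positions stay fixed. The processor at position $i$
  sends its window to position $i+s_k$ if $i+s_k<p$. If $i\geq s_k$, it
  receives $T=V(i-s_k,s_k)$ and forms $T\oplus W_r$; otherwise it keeps
  $W_r$. By~\eqref{eq:window}, it then holds $V(i,2s_k)$.
\item If $b_k=1$, the processor at position $i$ sends its window to
  position $(i-s_k)\bmod p$ and receives $T=V(i',s_k)$ from position
  $i'=(i+s_k)\bmod p$, which becomes its new position. If $i+s_k<p$, it
  forms $W_r\oplus T=V(i',2s_k)$. Otherwise we say that the processor
  \emph{wraps}. Then $i'<s_k$, so $T=V(i',2s_k)$, and it replaces $W_r$
  by $T$ without applying $\oplus$.
\end{itemize}
In both cases, every processor sends at most one vector, receives at
most one vector and applies $\oplus$ at most once, and
\eqref{eq:invariant} holds for $k+1$. We call this the \emph{rotating
doubling exclusive scan} algorithm. It is written out as
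Algorithm~\ref{alg:exscan}. Processor $0$ needs no result and omits its
application in the last round.

\begin{algorithm}[t]
  \caption{The rotating doubling exclusive scan for processor $r$,
    $0\leq r<p$, where $q=\ceil{\log_2 p}$ and $b_k$ is bit $k$ of
    $p-1$. The input is $V$, and for $r>0$ the result is left in $W$.
    The notation $\bidirec{W,u}{T,d}$ means sending $W$ to processor $u$
    while receiving $T$ from processor $d$.}
  \label{alg:exscan}
  \begin{algorithmic}
    \Procedure{ExScan}{$V,W,\oplus$}
    \State $W,i\gets V,r$ \Comment Window and position
    \For{$k=0,\ldots,q-1$}
      \State $s\gets 2^k$
      \State $u,d\gets (r+s)\bmod p,\ (r-s)\bmod p$
      \If{$b_k=0$} \Comment Positions stay fixed
        \If{$s\leq i\wedge i+s<p$}
          \State $\bidirec{W,u}{T,d}$
          \State $W\gets T\oplus W$
        \ElsIf{$s\leq i$}
          \State $\recvdata(T,d)$
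          \State $W\gets T\oplus W$
        \ElsIf{$i+s<p$}
          \State $\senddata(W,u)$
        \EndIf
      \Else \Comment Positions rotate by $s$
        \State $\bidirec{W,d}{T,u}$
        \If{$i+s\geq p$}
          \State $W\gets T$ \Comment Processor wraps
        \ElsIf{$r>0\vee k<q-1$}
          \State $W\gets W\oplus T$
        \EndIf
        \State $i\gets(i+s)\bmod p$
      \EndIf
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:rotating}
  For every $p\geq 2$ and every associative operator $\oplus$,
  Algorithm~\ref{alg:exscan} computes the exclusive scan in
  $q=\ceil{\log_2 p}$ communication rounds and $\ceil{\log_2(p-1)}$
  computation steps. No processor applies $\oplus$ more than $q-1$ times.
\end{theorem}
\begin{proof}
  By~\eqref{eq:invariant}, processor $r>0$ ends at position
  $(r+p-1)\bmod p=r-1$ and holds
  $V(r-1,2^q)=V_0\oplus\cdots\oplus V_{r-1}$.

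  A processor applies $\oplus$ at most once per round. Processor $r>0$
  starts at position $r$ and advances by $p-1$ in total. Since
  $r+p-1\geq p$, it wraps in some round, and in that round it does not
  apply $\oplus$. Processor $0$ does not apply $\oplus$ in the last
  round. So the load is at most $q-1$.

  One computation step after each round suffices. If $p-1$ is not a
  power of two, these are $q=\ceil{\log_2(p-1)}$ steps. Otherwise
  $p-1=2^{q-1}$, and only the last round rotates. All processors $r>0$
  then wrap in that round, so the last step is empty and
  $q-1=\log_2(p-1)$ steps remain.
\end{proof}

Table~\ref{tab:example} traces the algorithm for $p=6$. If processor $0$
does perform the omitted application, it obtains $V(p-1,2^q)$, the sum of
all $p$ inputs, with no further communication.

\begin{table}[t]
  \caption{Algorithm~\ref{alg:exscan} for $p=6$, where $p-1=101_2$. An
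    entry $a{:}b$ stands for $W_r=V_a\oplus\cdots\oplus V_b$, and a star
    marks an application of $\oplus$.}
  \label{tab:example}
  \begin{center}
    \begin{tabular}{lllllll}
      \toprule
      Processor $r$ & 0 & 1 & 2 & 3 & 4 & 5\\
      \midrule
      Input & $0{:}0$ & $1{:}1$ & $2{:}2$ & $3{:}3$ & $4{:}4$ & $5{:}5$\\
      After round 0 (rotating) & $0{:}1^*$ & $1{:}2^*$ & $2{:}3^*$ & $3{:}4^*$ & $4{:}5^*$ & $0{:}0$\\
      After round 1 (fixed) & $0{:}1$ & $0{:}2^*$ & $0{:}3^*$ & $1{:}4^*$ & $2{:}5^*$ & $0{:}0$\\
      After round 2 (rotating) & -- & $0{:}0$ & $0{:}1$ & $0{:}2$ & $0{:}3$ & $0{:}4^*$\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

\section{Lower Bounds}
\label{sec:lower}

Since an algorithm must work for every associative operator, we may take
the inputs to be $p$ distinct letters and $\oplus$ to be concatenation.
Tracing $W_r$ back through the computation gives a binary tree with the
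$r$ leaves $V_0,\ldots,V_{r-1}$. Its inner nodes are different subwords
of $W_r$, and hence come from different applications of $\oplus$. For an
algorithm with $R$ rounds, two standard facts follow by induction on the
rounds.
\begin{itemize}
\item[(F1)] After $t$ rounds, at most $2^t$ different letters occur in
  the values of one processor, since it receives at most one message per
  round.
\item[(F2)] A value computed after $t$ rounds contributes to the results
  of at most $2^{R-t}$ processors, since each processor sends at most
  one message per round.
\end{itemize}
Parts (a) and (b) below are the usual doubling arguments. In (a) we take
into account that the last processor has no use for its own input.

\begin{theorem}
  \label{thm:lower}
  In the model of the introduction, every exclusive scan algorithm for
  $p\geq 2$ processors with $R$ communication rounds has
  \begin{itemize}
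  \item[(a)] $R\geq\ceil{\log_2 p}$,
  \item[(b)] at least $\ceil{\log_2(p-1)}$ computation steps,
  \item[(c)] load at least $R-1-\floor{\log_2(2^R-p+1)}$, and
  \item[(d)] load at least $\frac{p}{2^{R+1}}\log_2 p-1$.
  \end{itemize}
\end{theorem}
\begin{proof}
  The word $W_{p-1}$ does not contain $V_{p-1}$, so processor $p-1$
  assembles it from received messages alone. Suppose that it uses $j$
  pieces, and thus $j-1$ applications. The pieces are disjoint subwords,
  so they arrived in different rounds. By (F1), a piece that arrived in
  round $k$, $0\leq k<R$, has at most $2^k$ letters. Therefore
  \[
    p-1\leq 2^{R-1}+\cdots+2^{R-j}=2^R-2^{R-j}.
  \]
  This gives $p\leq 2^R$, which is (a), and
  $R-j\leq\floor{\log_2(2^R-p+1)}$, which implies (c). The tree of
  $W_{p-1}$ has height at least $\ceil{\log_2(p-1)}$, which proves (b).

  For (d), note that in the tree of $W_r$ the lengths of the words at
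  the inner nodes add up to the sum of the depths of the leaves. In a
  binary tree with $r$ leaves, that sum is at least $r\log_2 r$. Now add
  over all $r$. An application performed after $t$ rounds occurs in at
  most $2^{R-t}$ trees by (F2). If it occurs in any, its word has length
  at most $2^t$ by (F1). It thus contributes at most $2^R$. If $A$ is the
  total number of applications, convexity of $x\log_2x$ yields
  \[
    2^RA\geq\sum_{r=1}^{p-1}r\log_2 r\geq(p-1)\frac p2\log_2\frac p2 .
  \]
  The load is at least
  $A/p\geq(p-1)(\log_2p-1)/2^{R+1}\geq(p\log_2p-2p)/2^{R+1}$, and (d)
  follows from $p\leq2^R$.
\end{proof}

Comparing Theorems~\ref{thm:rotating} and~\ref{thm:lower} answers the
question of~\cite{Traff25,Traff26}.

\begin{corollary}
  For every $p\geq2$, Algorithm~\ref{alg:exscan} minimizes both the number
  of communication rounds and the number of computation steps. For
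  $p=2^q$, it also minimizes the load among algorithms with $q$ rounds.
  An algorithm with $\ceil{\log_2(p-1)}$ rounds and load at most
  $\ceil{\log_2(p-1)}$ exists if and only if $p-1$ is not a power of two.
\end{corollary}

\section{Another Algorithm, for Smaller Load}
\label{sec:another}

We now show that bound (d) is asymptotically tight unless $p$ is close
to $2^R$. Let $\rho=p/2^R$ and assume $\rho\leq1-q^{-1/6}$. The algorithm
has a short first and a short last phase, both inside small groups of
processors. In the long middle phase, doubling is carried out by a team
of only about $\rho p/2$ processors. From time to time the team hands its
work to other processors, so that the load is spread evenly. A plain
hand-over would use a round in which no window grows, and we may not have
even one such round to spare. The main point is a hand-over during which
the windows keep growing at almost the full rate.

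The short phases use the standard \emph{butterfly} on $2^a$ processors
numbered $0,\ldots,2^a-1$. In round $j=0,\ldots,a-1$, processors whose
numbers differ only in bit $j$ exchange their values, and both combine
them, with the value of the lower numbered processor on the left. In the
end all of them hold the ordered sum of the initial values. Values may be
empty; empty values are neither sent nor combined.

\paragraph{Parameters.}
We assume that $p$ exceeds a sufficiently large absolute constant. Let
$H$ be the least power of two with $H\geq4q^{1/6}$, so that
$\rho\leq1-4/H$. If $\rho<1/H$, we decrease $R$ until $1/H\leq\rho<2/H$.
This raises $\frac\rho2\log_2p$ by at most $q/H=O(q^{5/6})$, which is
within the error term we aim for. We may thus assume
\begin{equation}
  \label{eq:rho}
  1/H\leq\rho\leq1-4/H,\qquad\text{and hence}\qquad
  q\leq R\leq\log_2p+\log_2H .
\end{equation}
Define the powers of two $L=2H^4$, $D=4H$ and $g=LD$. The three phases
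take $\log_2g$, $M=R-\log_2g-\log_2D$ and $\log_2D$ rounds. Further let
\[
  n=\floor{p/g},\qquad N=\ceil{(1-1/H)2^M},\qquad K=\ceil{n/N}.
\]
Since $p/g=\rho D2^M$ and $\rho+1/H\leq1$, we have
\begin{equation}
  \label{eq:K}
  \frac nN\leq\frac{\rho D}{1-1/H}\leq\Bigl(\rho+\frac1H\Bigr)D\leq D,
  \qquad\text{and so}\qquad K\leq D .
\end{equation}

The \emph{groups} are $G_i=\{ig,\ldots,(i+1)g-1\}$ for $0\leq i<n$,
and a possibly empty group $G_n$ of the fewer than $g$ remaining
processors. For $i<n$, let $U_i$ be the sum of the inputs of $G_i$. We
write $U(i,\ell)$ for the windows of the sequence $U_0,\ldots,U_{n-1}$;
they satisfy~\eqref{eq:window}, and $U(i,0)$ is empty. For $r\in G_i$,
$0\leq i\leq n$, let $Y_r=V_{ig}\oplus\cdots\oplus V_{r-1}$, which is
empty for $r=ig$. The result required at $r\in G_i$ is
$U_0\oplus\cdots\oplus U_{i-1}\oplus Y_r$.

\paragraph{Lanes and teams.}
The set of \emph{slots} is
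\[
  \mathcal S=\{(J,i)\mid 1\leq J\leq K,\ 0\leq i<\min(JN,n)\}.
\]
The slots with first coordinate $J$ will supply the $J$th block of $N$
consecutive prefix sums of the $U_i$. A \emph{lane} assigns distinct
processors to the slots. It has \emph{length} $\ell\geq0$ if the processor
of each slot $(J,i)$ holds $U(i,\ell)$.

A lane $A$ of length $\ell$ can be \emph{extended} by a lane $B$ of length
$\ell'$ as follows. For each slot $(J,i)$ with $i\geq\ell$, the processor
of $(J,i-\ell)$ in $B$ sends its window to the processor of $(J,i)$ in $A$,
which adds it on the left. By~\eqref{eq:window}, $A$ then has length
$\ell+\ell'$; this is also true if $\ell$ or $\ell'$ is zero. We use two
cases. A lane \emph{doubles} if it is extended by itself. Two lanes on
disjoint processors \emph{merge} if each is simultaneously extended by the
other, after which both have length $\ell+\ell'$. Doubling and merging
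each take one round and one computation step.

A \emph{team} of length $\ell$ consists of $L$ lanes of length $\ell$ on
disjoint processors. Its \emph{placement} is the injective assignment of
processors to its $Z=L|\mathcal S|$ slots. As $N(K-1)<n$, we have
$|\mathcal S|=NK(K-1)/2+n\leq n(K/2+1)$. With $Ln\leq p/D$ and
$K\leq n/N+1$, inequalities \eqref{eq:K} and \eqref{eq:rho} give
\begin{equation}
  \label{eq:Z}
  \frac Zp\leq\frac\rho2+\frac1{2H}+\frac3{2D}
  \leq\frac\rho2+\frac1H\leq\frac12-\frac1H .
\end{equation}

\paragraph{Moving a team.}
Relative to doubling, a merge replaces two lengths by their average, just
as contact equalizes the temperatures of two equal bodies. A hot and a
cold body can almost exchange their temperatures if they are cut into
many parts that pass each other in opposite
directions~\cite{MishchenkoPshenichka17,FritzRivera25}. We apply this
known schedule to lanes, and include its analysis for completeness.

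\begin{lemma}
  \label{lem:move}
  Given a team of length $\ell\geq1$ and any placement that uses none of
  its processors, a team with that placement and of length at least
  $(1-\frac1{2H^2})2^c\ell$ can be formed in $c=2L-1+\log_2L\leq3L$ rounds,
  each followed by one computation step. The new length depends only on
  $\ell$ and $L$.
\end{lemma}
\begin{proof}
  Let $A_1,\ldots,A_L$ be the old lanes, and $B_1,\ldots,B_L$ the new
  ones, initially of length $0$. In round $t=1,\ldots,2L-1$, merge $A_a$
  with $B_b$ whenever $a+b=t+1$, and let all other lanes double. Thus each
  $A_a$ meets $B_1,\ldots,B_L$ in this order, and each $B_b$ meets
  $A_1,\ldots,A_L$ in this order.

  Define the \emph{weight} of a lane after $t$ rounds as its length
  divided by $2^t\ell$. Doubling preserves a weight and merging averages
  two weights, so the total weight remains $L$. Let $x(a,b)$ be the common
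  weight of $A_a$ and $B_b$ just after they merge. Then, for
  $1\leq a,b\leq L$,
  \[
    x(a,b)=\tfrac12\bigl(x(a,b-1)+x(a-1,b)\bigr),\qquad
    x(a,0)=1,\qquad x(0,b)=0 .
  \]
  This is the recurrence for the probability that a fair coin shows $b$
  heads before it shows $a$ tails. Let $X$ be the number of tails before
  the $L$th head. It is a sum of $L$ independent geometric variables with
  mean $1$ and variance $2$, so it has mean $L$ and variance $2L$. The
  weight left in the old lanes is
  \[
    \sum_{a=1}^Lx(a,L)=\sum_{a=1}^L\Pr[X<a]=\mathrm E\max(L-X,0)
    =\tfrac12\mathrm E|X-L|\leq\tfrac12\sqrt{2L}.
  \]
  The average weight of the new lanes is therefore at least
  $1-1/\sqrt{2L}=1-\frac1{2H^2}$. In $\log_2L$ further rounds, merge the
  new lanes in pairs according to the butterfly pattern. Afterwards each
  of them has exactly this average weight.
\end{proof}

We call this operation a \emph{move}. Overlapping placements can be
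connected by several moves.

\begin{lemma}
  \label{lem:transfer}
  A team can be brought from any placement to any placement by exactly
  $H/2$ moves.
\end{lemma}
\begin{proof}
  Let $P$ and $Q$ be the two sets of processors. By~\eqref{eq:Z},
  $p-2Z\geq2p/H$, so $(H/4)(p-2Z)\geq Z$. Hence there are sets
  $P=P_0,P_1,\ldots,P_{H/4}=Q$, not necessarily distinct, each of size $Z$
  and with $|P_{j+1}\setminus P_j|\leq p-2Z$. Then
  $|P_j\cup P_{j+1}|\leq p-Z$, so some $Z$ processors lie outside both
  sets. Move from $P_j$ to these processors and from there to $P_{j+1}$.
  In the last move, use the prescribed placement on $Q$.
\end{proof}

\paragraph{First phase.}
Each group $G_i$ with $i<n$ runs a butterfly, after which all its members
hold $U_i$. Processor $r$ saves the messages that came from lower ranked
partners. Their sum, in reverse order of arrival, is $Y_r$, and will be
computed later. Meanwhile $G_n$, if it has at least two members, computes
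its values $Y_r$ by Algorithm~\ref{alg:exscan} in at most $\log_2g$
rounds. For each $i<n$, a team has at most $KL\leq g$ slots with second
coordinate $i$. Assigning them to distinct members of $G_i$ gives a team
of length $1$.

\paragraph{Middle phase.}
There are $H$ \emph{epochs}. In epoch $h=0,\ldots,H-1$, the team is placed
in any way on the processors
\[
  E_h=\{j\bmod p\mid hZ\leq j<(h+1)Z\},
\]
and all its lanes double in every round. Since $2Z\leq p$, the sets $E_h$
and $E_{h+1}$ are disjoint, and one move leads from each epoch to the
next. Lemma~\ref{lem:transfer} brings the team to $E_0$ before the first
epoch, and from $E_{H-1}$ to a final placement, specified below, after the
last. These are $2H-1$ moves, which take at most $6HL=12H^5=O(q^{5/6})$
rounds. The rest of the $M$ rounds are divided as evenly as possible among
the epochs. As $M\geq q-O(\log q)$ and $p$ is large, every epoch has at
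least $\log_2g$ and at most $R/H+1$ rounds.

Each processor is idle throughout epoch $0$ or throughout epoch $1$. If it
does not yet have $Y_r$, it computes it then, with fewer than $\log_2g$
applications, one per computation step.

By Lemma~\ref{lem:move}, the final length $\lambda$ of the team does not
depend on the placements, and
\[
  \lambda\geq\Bigl(1-\frac1{2H^2}\Bigr)^{2H-1}2^M
  \geq\Bigl(1-\frac1H\Bigr)2^M .
\]
Since $\lambda$ is an integer, $\lambda\geq N$.

\paragraph{Last phase.}
For $0\leq i<n$, let $J_i=\floor{i/N}+1$ and $e_i=\floor{i/\lambda}$. Then
$e_i+1\leq J_i\leq K\leq D$ and
\begin{equation}
  \label{eq:pieces}
  U_0\oplus\cdots\oplus U_i=
  U(i-e_i\lambda,\lambda)\oplus\cdots\oplus U(i-\lambda,\lambda)\oplus U(i,\lambda).
\end{equation}
In every lane, the terms on the right are held in the slots
$\sigma(i,j)=(J_i,i-j\lambda)\in\mathcal S$ for $0\leq j\leq e_i$. These
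slots are distinct for distinct pairs $(i,j)$. Indeed,
$\sigma(i,j)=\sigma(i',j')$ implies both $|i-i'|<N\leq\lambda$ and
$i\equiv i'\pmod\lambda$, and so $i=i'$ and $j=j'$.

The sum~\eqref{eq:pieces} is needed by $G_{i+1}$. Put $G'_i=G_{i+1}$ for
$i<n-1$, and let $G'_{n-1}$ be $G_n$ filled up to size $g$ with members of
$G_0$. The sets $G'_i$ are disjoint. Split each into $L$ subgroups of $D$
processors. The final placement assigns the slots
$\sigma(i,e_i),\ldots,\sigma(i,0)$ of lane $a$, in this order, to the first
$e_i+1$ processors of the $a$th subgroup of $G'_i$. All other slots go to
distinct processors not yet used, which is possible since $Z\leq p$. Their
windows are discarded at the end of the middle phase.

Now every subgroup of $G'_i$ runs a butterfly of $\log_2D$ rounds, with the
$e_i+1$ windows as initial values and empty values otherwise.
By~\eqref{eq:pieces}, all of $G'_i$ obtains $U_0\oplus\cdots\oplus U_i$.
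In one more computation step, each $r\in G_{i+1}$ adds $Y_r$ on the right.
The processors $r>0$ of $G_0$ return $Y_r$. This completes the exclusive
scan, and we arrive at the following theorem.

\begin{theorem}
  \label{thm:load}
  Let $q=\ceil{\log_2p}$, and let $R$ be an integer with
  $p\leq(1-q^{-1/6})2^R$. In the model of the introduction, the least load
  of an exclusive scan algorithm with at most $R$ communication rounds
  lies between
  \[
    \frac p{2^{R+1}}\log_2p-1
    \qquad\text{and}\qquad
    \frac p{2^{R+1}}\log_2p+Cq^{5/6},
  \]
  where $C$ is an absolute constant. The upper bound is attained with at
  most $R+1$ computation steps.
\end{theorem}
\begin{proof}
  The lower bound is Theorem~\ref{thm:lower}(d). For bounded $p$, the
  upper bound follows from Theorem~\ref{thm:rotating} by the choice of
  $C$. For large $p$ we use the algorithm above. It has
  $\log_2g+M+\log_2D=R$ rounds, each followed by one computation step, and
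  one additional step at the end.

  The first and last phases, the moves and the computation of $Y_r$ cost
  a processor at most $2\log_2g+\log_2D+1+12H^5=O(q^{5/6})$ applications.
  The sets $E_h$ together list the numbers $0,\ldots,HZ-1$ modulo $p$.
  By~\eqref{eq:Z}, a processor therefore belongs to the team in at most
  $\ceil{HZ/p}\leq\rho H/2+2$ epochs. By~\eqref{eq:rho}, its number of
  applications in these epochs is at most
  \[
    \Bigl(\frac{\rho H}2+2\Bigr)\Bigl(\frac RH+1\Bigr)
    =\frac\rho2R+O\Bigl(\frac RH+H\Bigr)
    =\frac\rho2\log_2p+O(q^{5/6}).\qedhere
  \]
\end{proof}

For $R=q$, the theorem covers all but a fraction $O(q^{-1/6})$ of the
values $2^{q-1}<p\leq2^q$, and the factor $p/2^{q+1}$ lies between $1/4$
and $1/2$. For $R=\ceil{\log_2(p-1)+\log_2\frac43}$ we have
$\rho\leq\frac34\cdot\frac p{p-1}$, so the theorem covers all large $p$ and
gives load at most $(\frac38+o(1))\log_2p$. Some restriction on $p$ is
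necessary: for $p=2^R$, the optimal load is $R-1$ rather than about $R/2$.

\section{Comparison}

Table~\ref{tab:comparison} sets our bounds beside the earlier ones. For
every $p\geq3$, the bounds of Theorem~\ref{thm:rotating} are at least as
good as those of each earlier algorithm in both columns. As concrete
examples, the two algorithms of~\cite[Table~1]{Traff26} use $6$ and $7$
applications for $p=32$ in five rounds, and $11$ and $16$ for $p=1152$ in
eleven rounds. Algorithm~\ref{alg:exscan} uses at most $4$ for $p=32$ and
at most $10$ for $p=1152$.

\begin{table}[ht]
  \caption{Bounds for the exclusive scan, with $q=\ceil{\log_2p}$ and
    $p\geq3$. Earlier bounds are quoted as stated in the cited papers.
    Here $\mathrm{popcnt}$ counts one-bits, and $\mathrm{even}(p)$ is $1$
    for even $p$ and $0$ otherwise.}
  \label{tab:comparison}
  \begin{center}
    \small
    \begin{tabular}{lll}
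      \toprule
      Algorithm & Rounds $R$ & Applications of $\oplus$\\
      \midrule
      Shift, then doubling & $\ceil{\log_2(p-1)}+1$ & $R-1$\\
      $123$-doubling~\cite{Traff25} & $\ceil{\log_2(p-1)+\log_2\frac43}$ & $R-1$\\
      $q'$-doubling~\cite{Traff26} & $\ceil{\log_2(p-1)+\log_2\frac{2^{q'}}{2^{q'}-1}}$ & $R+q'-2$\\
      Roughly halving~\cite{Traff26} & $q$ & $q+\mathrm{popcnt}(p-1)-2-\mathrm{even}(p)$\\
      \midrule
      Theorem~\ref{thm:rotating} & $q$ & $q-1$\\
      Theorem~\ref{thm:load} & any, if $p\leq(1-q^{-1/6})2^R$ & $\frac p{2^{R+1}}\log_2p+O(q^{5/6})$\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

Algorithm~\ref{alg:exscan} needs only the two buffers $W$ and $T$. The
two-argument operation \mpireducelocal suffices for it, because
$W\gets W\oplus T$ can be carried out by reducing into $T$ and swapping the
buffers. Unlike the earlier algorithms, it also sends messages from higher
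to lower ranks, and all processors communicate in a rotating round. We have
not measured running times. The algorithm of Section~\ref{sec:another}
requires far more processors than any real system has, and serves only to
show that the lower bound is asymptotically tight.

\section{Summary}

Letting the positions of the doubling algorithm rotate according to the
bits of $p-1$ gives an exclusive scan with $q=\ceil{\log_2p}$ communication
rounds and $\ceil{\log_2(p-1)}$ computation steps. In our one-ported model,
both counts are optimal for every $p\geq2$. No processor applies the
operator more than $q-1$ times, which cannot be improved in $q$ rounds when
$p=2^q$. For $p\leq(1-q^{-1/6})2^R$, we determined the optimal load with
$R$ rounds up to an additive term $O(q^{5/6})$. We leave open the optimal
load in the remaining range just below $2^R$, and whether a load well below
$q$ can be reached in $q$ rounds by an algorithm that is simple enough for
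an MPI library.

\end{document}
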